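# Theory Revision with Queries: A Tradeoff between Queries and Hypothesis Size for Arbitrary DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A revision algorithm is given a formula that is at most $e$ edits away from an unknown target, and must identify the target with membership and equivalence queries. Goldsmith, Sloan, and Turán showed that $O(m^3e\log n)$ queries suffice for monotone $m$-term DNF on $n$ variables. We determine what becomes of this bound for arbitrary DNF, when literals may be both added and deleted and $n\ge 2m$. If hypotheses have at most $m$ terms, then for every fixed $e$ the query complexity lies between $\Omega(m^e)$ and $O(m^e\log n)$. If hypotheses may be DNF formulas with $m^a$ terms, then it is $m^{\Theta(e/a+\sqrt e)}$ up to a factor of $\log n$, for all large $m$ and $1\le a,e\le m^{1/30}$. Thus extra terms lower the exponent from $e$ to order $\sqrt e$, and no further in this range. For deletions alone, we show that the dependence on $m$ is linear up to a logarithmic factor, while the dependence on $e$ is at least exponential. The lower bounds are unconditional. The upper bounds concern queries only, not running time.

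**Keywords:** theory revision, query learning, disjunctive normal form, lower bounds, hypothesis size

## 1. Introduction

Suppose that an engineer has written the following rule for the alarm of a cooling system:

*Alarm* := (*Hot* AND NOT *PumpOn*) OR (*PumpOn* AND NOT *ValveOpen*).

The alarm turns out to sound during routine maintenance, and the cure is to add NOT *Servicing* to the second term. In a real plant there might be a thousand terms with half a dozen such omissions among them. We would like to find the omissions with few questions to the engineer and few trial runs of corrected rules.

This is the problem of *theory revision with queries*, studied for disjunctive normal form (DNF) by Goldsmith, Sloan, and Turán (2002). Their algorithms apply to monotone or unate formulas. The alarm rule is neither, because *PumpOn* occurs with both signs.

We ask how much of their result survives for arbitrary DNF. We also examine their convention that a revision never starts a new term. Their hard example, which requires linearly many queries to locate one deleted variable, depends on this convention: a hypothesis with one extra term reveals the variable at once. One might therefore hope that a supply of extra terms makes every DNF easy to revise. We show that it does not, and we determine how much it helps.

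### 1.1. Related work

Mooney (1995) proposed measuring revision problems by syntactic distance. At distance $e$, Goldsmith, Sloan, and Turán (2002) obtained the following query bounds:

- $O(ke\log n)$ for monotone $k$-DNF under deletions;
- $O(m^3e\log n)$ for monotone $m$-term DNF under additions and deletions;
- $O(e^2\log n)$ for two-term unate DNF, provided that no variable changes its orientation.

Later papers treat Horn, read-once, and parity formulas (Goldsmith et al., 2004; Goldsmith & Sloan, 2005) and threshold functions (Sloan, Szörényi, & Turán, 2007). We know of no earlier lower bound for DNF revision with both kinds of queries that grows as $m^{g(e)}$ for each fixed $e$, with $g$ unbounded.

The closest work on hypothesis size concerns learning from scratch. Hellerstein and Raghavan (2005) proved superpolynomial query lower bounds when hypotheses have no more, or only slightly more, terms than the target. Hellerstein et al. (2012), sharpening Angluin (1990), found a tradeoff between the number and the size of DNF hypotheses when there are no membership queries. Neither result is parameterized by the distance from a known formula.

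Several of our tools are borrowed. Lemmas 1 and 8 are versions of the certificate method of Hegedüs (1995) and Hellerstein et al. (1996). Lemma 3 is a standard step in the study of sunflowers (see Alweiss et al., 2021). The elimination of long terms through frequent literals in Section 4 resembles the seed lemma of Hellerstein et al. (2012), although we measure a term by its number of edits rather than its width.

On the lower bound side, the guard variables of Section 5 come from Theorem 25 of Goldsmith, Sloan, and Turán (2002). In Section 6, the random targets follow Angluin (1990), and the use of a computation transcript to blunt membership queries follows Angluin and Kharitonov (1995). Hiding a bit from anyone who sees few wires of a circuit is an idea of Ishai, Sahai, and Wagner (2003). Graphs of polynomials were used as a set system by Nisan and Wigderson (1994), and the replacement of variables by parities is familiar from proof complexity.

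### 1.2. Overview of this paper

Let $Q(m,n,e,K)$ be the worst-case number of queries needed to revise an $m$-term DNF on $n$ variables, when at most $e$ additions and deletions have been made and hypotheses are DNF formulas with at most $K$ terms. The model of Goldsmith, Sloan, and Turán is the case $K=m$. In this overview $n\ge2m$, and $c,C$ denote positive absolute constants.

In Sections 3 and 5 we prove
$$\left(\frac{cm}{e^2}\right)^{e}\le Q(m,n,e,m)\le Ce^2(8em)^e\log n .$$
For fixed $e$, the exponent of $m$ is therefore exactly $e$.

In Sections 4 and 6 we prove our main result, Theorem 13. For large $m$ and $1\le a,e\le m^{1/30}$,
$$m^{c(e/a+\sqrt e)}\le Q(m,n,e,m^a)\le m^{C(e/a+\sqrt e)}\log n .$$
In particular, no bound of the form $g(e)(mn)^{O(1)}$ is possible for any function $g$, even if hypotheses may have $2^{m^{1/30}}$ terms. The initial formulas in this lower bound have at most six literals per term and a bounded number of occurrences of each variable. Both lower bounds use only additions, and both hold for randomized algorithms, up to a constant factor.

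In Section 7 we show that additions are the cause of the growing exponent. Under deletions alone, $(e+1)^{O(e)}m\log n$ queries suffice for every DNF, although $2^e$ queries can be necessary. Section 8 lists open problems.

## 2. Notation

A *term* is a set of literals, read as their conjunction. The initial formula is $\varphi=t_1\vee\cdots\vee t_m$. Its terms are nonempty, and none contains a literal together with its negation. An *instance* is a vector in $\{0,1\}^n$, and $x^W$ denotes the instance $x$ with the variables in $W$ flipped.

A term is an *implicant* of a function $f$ if every instance that satisfies it is positive for $f$. A satisfiable implicant is *prime* if no proper subset of it is an implicant. A collection of terms *covers* a set of instances if each of those instances satisfies one of the terms.

We use the classical fact that every symmetric function of $N$ bits has a circuit with $O(N)$ gates of fan-in two (Wegener, 1987).

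### 2.1. Revision: Distance, operators

In the *deletions-only* model, an operation deletes a literal from a term or deletes a whole term. In the *general* model, an operation may also add any literal to an existing term. The *revision distance* of a target is the least number of operations that turn $\varphi$ into a formula for it. We use the general model except in Section 7.

It is convenient to introduce a special literal $\bot$ that is always false, and to represent the deletion of a term as the addition of $\bot$. An *edit* is a pair $(j,l)$, which toggles the membership of the literal $l$ in $t_j$. A *candidate* is a set $D$ of at most $e$ edits, where $e\ge1$. We write
$$D_j=\{l:(j,l)\in D\},\qquad T_j=t_j\,\triangle\,D_j,$$
leaving the dependence of $T_j$ on $D$ implicit. We identify $D$ with the formula $T_1\vee\cdots\vee T_m$.

Every target within distance $e$ is computed by a candidate. There are at most $(m(2n+1)+1)^e\le(4mn)^e$ candidates.

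### 2.2. Learning model

We use the queries of Angluin (1988). A *membership query* $\mathrm{MQ}(x)$ returns the value of the target at $x$. An *equivalence query* $\mathrm{EQ}(h)$, where $h$ is an allowed hypothesis, returns "Yes" if $h$ computes the target. Otherwise it returns an instance on which the two differ. A run ends when the answer "Yes" is received.

The algorithm knows $\varphi$ and $e$, and its computation between queries is unrestricted. The quantity $Q(m,n,e,K)$ is the maximum, over $m$-term formulas $\varphi$, of the least worst-case number of queries of a deterministic algorithm for $\varphi$.

## 3. Revising DNF without extra terms

### 3.1. Description of algorithm

All our upper bounds use one algorithm, with different values of a parameter $\varepsilon\le1/2$.

**Definition.** A nonempty set $V$ of candidates *$\varepsilon$-supports* a function $f$ if, at every instance, fewer than $\varepsilon|V|$ members of $V$ disagree with $f$.

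**Algorithm 1** REVISE($\varphi,e,\varepsilon$)

```
1: V = the set of all candidates
2: repeat
3:   if some x is accepted by at least ε|V| members of V
         and rejected by at least ε|V| members of V then
4:     ask MQ(x)
5:   else
6:     ask EQ(h), where h is an allowed hypothesis
         that computes the majority vote of V
7:   end if
8:   remove from V the candidates that contradict the answer
9: until the answer is "Yes"
```

**Lemma 1.** *Suppose that every function that is $\varepsilon$-supported by a set of candidates is computed by an allowed hypothesis. Then* REVISE *finds the target with at most $\varepsilon^{-1}e\ln(4mn)+1$ queries.*

**Proof:** At Line 6, the set $V$ $\varepsilon$-supports its majority vote, so $h$ exists. A counterexample leaves fewer than $\varepsilon|V|\le(1-\varepsilon)|V|$ candidates, and a membership query leaves at most $(1-\varepsilon)|V|$. The set $V$ starts with at most $(4mn)^e$ members and always contains the target. □

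It remains to bound the DNF size of supported functions, for values of $\varepsilon$ that do not depend on $n$.

### 3.2. Correctness and query complexity

The next lemma is our test for implicants. It says that rarely occurring literals can be ignored, however many of them there are.

**Lemma 2.** *Let $V$ $\varepsilon$-support $f$, where $(m+2)\varepsilon\le1$. Let $\tau$ be a term satisfied by an instance $x$, let $j$ be an index, and let $E\subseteq V$ have at least $2\varepsilon|V|$ members. Suppose that*

1. *$T_j(x)=1$ for every member of $E$, and*
2. *each literal outside $\tau$ belongs to $T_j$ for at most $|E|/(2m)$ members of $E$.*

*Then $\tau$ is an implicant of $f$.*

**Proof:** Every member of $E$ accepts $x$, so $f(x)=1$. Suppose that $y$ satisfies $\tau$ and $f(y)=0$. Among the subsets $W$ of the variables on which $x$ and $y$ differ, choose a minimal one with $f(x^W)=0$, and put $z=x^W$. No variable of $W$ occurs in $\tau$.

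We claim that $|W|\le m$. Otherwise, by minimality, $z$ has $m+1$ neighbors that are positive for $f$. Since $(m+2)\varepsilon\le1$, some candidate agrees with $f$ on $z$ and on all these neighbors. Two of the neighbors satisfy the same term of this candidate. That term mentions neither of the two variables on which they differ, so it accepts $z$, a contradiction.

For a member of $E$, the term $T_j$ rejects $z$ only if it contains one of the $|W|$ literals that are true at $x$ and false at $z$. These literals lie outside $\tau$. Hence at least $|E|/2\ge\varepsilon|V|$ candidates accept $z$, contradicting $f(z)=0$. □

**Lemma 3.** *Let each member $D$ of a nonempty finite set $E$ be assigned a set $A(D)$ of size at most $d$, and let $0<\theta<1$. There is a set $R$ such that $E_R=\{D\in E:R\subseteq A(D)\}$ has at least $\theta^d|E|$ members, and each element outside $R$ belongs to $A(D)$ for fewer than $\theta|E_R|$ members of $E_R$.*

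**Proof:** Take $R$ maximal under inclusion subject to $|E_R|\ge\theta^{|R|}|E|$. Then $E_R$ is nonempty, so $|R|\le d$. An element violating the second conclusion could be added to $R$. □

**Theorem 4.** *For all $m,n,e\ge1$,*
$$Q(m,n,e,m)\le 8e^2(8em)^e\ln(4mn)+1 .$$

**Proof:** Put $\theta=1/(8em)$ and $\varepsilon=\theta^e/(8e)$, and let $V$ $\varepsilon$-support $f$. By Lemma 1, it suffices to find a DNF for $f$ with at most $m$ terms.

Apply Lemma 3 to $V$ with $A(D)=D$. We obtain a set $R$ of edits and a set $E$ of at least $\theta^e|V|$ candidates that contain $R$. Put $\tau_j=t_j\triangle R_j$. For every $j$ and $l$, the terms $T_j$ and $\tau_j$ differ in the literal $l$ for fewer than $\theta|E|$ members of $E$. We show that every positive instance $x$ of $f$ satisfies some $\tau_j$ that is an implicant of $f$. Then $f$ is the disjunction of those $\tau_j$ that are implicants.

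Let $J=\{j:\tau_j(x)=1\}$. For $j\notin J$, some literal of $\tau_j$ is false at $x$, so $T_j(x)=1$ for fewer than $\theta|E|$ members of $E$. Also, fewer than $\varepsilon|V|\le|E|/8$ members reject $x$. Since $m\theta\le1/8$, at least half of $E$ accept $x$ through a term with index in $J$.

It follows that for some $j\in J$, the set $E'=\{D\in E:T_j(x)=1\}$ has at least $|E|/(4e)$ members. If $|J|\le2e$, this holds by averaging. If $|J|>2e$, we use the fact that each member of $E$ has $T_j\ne\tau_j$ for at most $e$ indices. Thus some $j\in J$ has $T_j=\tau_j$ for at least half of $E$.

Now $|E'|\ge2\varepsilon|V|$, and each literal outside $\tau_j$ belongs to $T_j$ for fewer than $\theta|E|\le|E'|/(2m)$ members of $E'$. By Lemma 2, $\tau_j$ is an implicant. □

## 4. Revising DNF with extra terms

The proof of Theorem 4 pays a factor of about $m$ for each edit. With extra terms we can pay less. Terms with few edits can be treated one at a time, and there cannot be many terms with many edits.

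Throughout this section $m\ge20$, $e\le m$, and $s\ge1$ is an integer. We put
$$d=\lfloor e/s\rfloor,\qquad \varepsilon=(6m^3)^{-(s+d+1)},$$
and fix a set $V$ that $\varepsilon$-supports a function $f$. Call $E\subseteq V$ *large* if $|E|\ge(4m^3)^{-s}|V|$. Every large set satisfies
$$(6m^3)^{-d}\,\frac{|E|}{4m}\ge2\varepsilon|V|. \tag{1}$$
Let $X(E,j)$ be the set of instances that satisfy $T_j$ for at least $|E|/(2m)$ members of $E$.

### 4.1. Terms with few edits

We first show that the prime implicants close to $t_j$ draw on a small stock of literals. This keeps $n$ out of the size of the hypotheses.

**Lemma 5.** *For each $j$ there is a set $L_j$ of at most $4m^3$ literals such that every prime implicant $\pi$ of $f$ with $|\pi\setminus t_j|\le m$ is contained in $t_j\cup L_j$.*

**Proof:** Call an index $i$ *near* if $|t_i\setminus t_j|\le3m^2$, and *far* otherwise. Let $L_j$ consist of the literals of $t_i\setminus t_j$ for all near $i$, together with every literal that at least half of the members of $V$ add to some term. Then $|L_j|\le3m^3+2e\le4m^3$.

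Suppose that $\pi$ contains a literal $l\notin t_j\cup L_j$. As $\pi$ is prime, some instance $y$ with $f(y)=0$ satisfies all of $\pi$ except $l$. Let $y'$ be $y$ with the variable of $l$ flipped, so that $y'$ satisfies $\pi$.

For each far $i$, choose $l_i$ independently and uniformly from $t_i\setminus\pi$, a set of more than $2m^2$ literals. Obtain $z$ from $y'$ by making false those $l_i$ that are true at $y'$. A literal outside $\pi$ that is true at $y'$ does not share its variable with $\pi$. Hence $z$ satisfies $\pi$, and $f(z)=1$ for every outcome.

At least $(1/2-\varepsilon)|V|\ge3|V|/8$ candidates in $V$ reject $y$ and add $l$ to no term. Fix such a candidate $D$. For each near $i$, choose a literal $l_i\in T_i$ that is false at $y$. Since $t_i\subseteq t_j\cup L_j$, we have $l\notin T_i$, so $l_i$ is false at $y'$ too. Consider two events:

- for some far $i$, the candidate $D$ deletes $l_i$ from $t_i$;
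- for some far $i$ and some $i'\ne i$, the literals $l_i$ and $l_{i'}$ have the same variable.

Their total probability is at most $(e+m(m-1))/(2m^2)\le1/2$. If neither occurs, then every $l_i$ belongs to $T_i$ and is false at $z$, so $D$ rejects $z$.

Thus some outcome $z$ is rejected by at least $3|V|/16>\varepsilon|V|$ candidates. This contradicts $f(z)=1$. □

**Lemma 6.** *Let $E$ be large, and suppose that $|D_j|\le d$ for all $D\in E$. Then $X(E,j)$ can be covered by at most $20m^4$ implicants of $f$.*

**Proof:** Let $F$ be the set of literals that are deleted from $t_j$ by at least $|E|/(2m)$ members of $E$. Then $|F|\le2md\le2m^2$, and every instance in $X(E,j)$ satisfies $t_j\setminus F$. For $D\in E$, restore the other deleted literals by putting
$$T'_j=T_j\cup(t_j\setminus F).$$
The terms $T_j$ and $T'_j$ agree on $X(E,j)$. Call $D$ *good* if $T'_j$ is a satisfiable implicant of $f$.

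We claim that each $x\in X(E,j)$ satisfies $T'_j$ for at least $|E|/(4m)$ good members. Otherwise it satisfies $T_j'$ for at least $|E|/(4m)$ members that are not good. Among these, keep the ones that have the most common value $S$ of $D_j\cap F$. There are at most $(3m^2)^d$ possible values. Then apply Lemma 3 to the remaining members, with $A(D)=T_j\setminus t_j$ and $\theta=1/(2m)$. We obtain a set $R$ of literals and a set $B$ of candidates. By (1), $|B|\ge2\varepsilon|V|$.

Put $\tau=(t_j\setminus S)\cup R$. Every member of $B$ has
$$T'_j=(t_j\setminus S)\cup A(D)\supseteq\tau,$$
so $x$ satisfies $\tau$. A literal of $T_j$ outside $\tau$ lies in $A(D)\setminus R$, and each such literal occurs for fewer than $|B|/(2m)$ members of $B$. By Lemma 2, $\tau$ is an implicant. Then every member of $B$ is good, a contradiction. This proves the claim.

For each good $D$, fix a prime implicant $\pi_D\subseteq T'_j$. Since $|\pi_D\setminus t_j|\le d\le m$, Lemma 5 gives $\pi_D\subseteq t_j\cup L_j$. Divide $X(E,j)$ into classes according to the truth values of the literals in $F\cup L_j$. There are at most $2^{5m^3}$ classes, and every $\pi_D$ is constant on each class.

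Draw $20m^4$ members of $E$ independently and uniformly, and take $\pi_D$ for each good member drawn. By the claim, a given class is left uncovered with probability at most
$$\left(1-\frac1{4m}\right)^{20m^4}\le\exp(-5m^3)<2^{-5m^3}.$$
So some draw covers all the classes. □

### 4.2. Terms with many edits

**Theorem 7.** *Let $m\ge20$, $1\le e\le m$, and $s\ge1$ be integers. Then*
$$Q(m,n,e,m^{10s})\le(6m^3)^{s+\lfloor e/s\rfloor+1}\,e\ln(4mn)+1 .$$

**Proof:** By Lemma 1, it suffices to cover the positive instances of $f$ by $m^{10s}$ implicants.

For every candidate $D$, the set $\{j:|D_j|>d\}$ has at most $s-1$ elements, because $d+1>e/s$. It therefore takes at most $m^s$ values. Let $J$ be its most common value on $V$, and let $E_0$ consist of the members with this value.

We build a tree of sets of candidates, with root $E_0$ and depth at most $s-1$. Put $\theta=1/(4m^2)$. Say that a pair $(j,l)$ *splits* a node $E$ if each of the conditions $l\in T_j$ and $l\notin T_j$ holds for at least $\theta|E|$ members. A splitting pair is an edit made by at least $\theta|E|$ members, so there are at most $e/\theta\le4m^3$ such pairs. If $E$ has depth less than $s-1$, we give it the child $\{D\in E:l\in T_j\}$ for each splitting pair. The tree has at most $(4m^3)^s$ nodes, and every node is large.

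For each node $E$ we collect the following implicants.

- For $j\notin J$, we take the cover of $X(E,j)$ given by Lemma 6.
- For $j\in J$, let $\tau(E,j)$ consist of the literals that belong to $T_j$ for at least $\theta|E|$ members of $E$. We take this term if it is an implicant.

The total number is at most $(4m^3)^s\cdot20m^5\le m^{10s}$.

Let $f(x)=1$. We walk down from the root. At a node $E$, at least half of the members accept $x$, by (1). Hence $x\in X(E,j)$ for some $j$. There are three cases.

*Case I: $j\notin J$.* Then $x$ is covered by the implicants from Lemma 6.

*Case II: $j\in J$ and $x$ satisfies $\tau(E,j)$.* The set $E'=\{D\in E:T_j(x)=1\}$ has at least $|E|/(2m)\ge2\varepsilon|V|$ members. Each literal outside $\tau(E,j)$ belongs to $T_j$ for fewer than $\theta|E|\le|E'|/(2m)$ of them. By Lemma 2, $\tau(E,j)$ is an implicant, so $x$ is covered.

*Case III: $j\in J$ and some $l\in\tau(E,j)$ is false at $x$.* At least $|E|/(2m)$ members have $T_j(x)=1$, and hence $l\notin T_j$. So $(j,l)$ splits $E$, and we move to the corresponding child. In that child and all its descendants, every member has $T_j(x)=0$. The index $j$ is therefore never selected again.

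Case III occurs at most $|J|\le s-1$ times. Thus the walk stays within the tree and ends in Case I or Case II. □

## 5. A hard DNF

We now show that the exponent in Theorem 4 cannot be lowered. All our lower bounds use the following adversary.

**Lemma 8.** *Let $f$ be a function that no allowed hypothesis computes. Let $\psi$ be a random target with $\Pr[\psi(x)\ne f(x)]\le\varepsilon$ for every $x$. For a suitable choice of counterexamples, every algorithm, even a randomized one, receives "Yes" within $w$ queries with probability at most $\varepsilon w$. In particular, a deterministic algorithm needs at least $1/\varepsilon$ queries in the worst case.*

**Proof:** For every allowed $h$, fix an instance $x_h$ with $h(x_h)\ne f(x_h)$. The teacher answers $\mathrm{EQ}(h)$ with $x_h$ whenever this is a correct counterexample.

Fix the algorithm's random choices. Run it for $w$ queries, answering $\mathrm{MQ}(x)$ with $f(x)$ and $\mathrm{EQ}(h)$ with $x_h$. This run involves at most $w$ instances and does not depend on $\psi$. With probability at least $1-\varepsilon w$, the target agrees with $f$ on all of them. The true run is then the same, and contains no "Yes". □

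Next we need a way to tie up most of the terms of a hypothesis. Let $M_1,\ldots,M_r$ be satisfiable terms, called *masks*, over a set of variables that includes a designated vector $x$. An instance is *valid* if it satisfies no mask. Introduce new *guard* variables $z_1,\ldots,z_r$, and put
$$G=\bigvee_{k=1}^r\Big(M_k\wedge\bigwedge_{i\ne k}z_i\Big),\qquad Z=z_1\wedge\cdots\wedge z_r,\qquad f=G\vee\big(Z\wedge[x\ne\mathbf 0]\big). \tag{2}$$

**Lemma 9.** *In any DNF for the function $f$ of (2), at least $r$ terms lack one of the literals $z_1,\ldots,z_r$. No term that lacks one of these literals accepts a valid instance.*

**Proof:** The function $f$ vanishes when two guards are 0. So each satisfiable term of the DNF lacks at most one of the literals $z_k$. When $z_k$ is the only guard that is 0, the function $f$ equals $M_k$. As $M_k$ is satisfiable, each $k$ requires its own term lacking $z_k$. If such a term accepts an instance, it still accepts after $z_k$ is set to 0. Hence that instance satisfies $M_k$. □

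**Theorem 10.** *There is a constant $c>0$ such that, for all $m,e\ge1$ and $n\ge2m$,*
$$Q(m,n,e,m)\ge(cm/e^2)^e .$$
*This holds even if the target is known to arise by additions only.*

**Proof:** Let $N>e$ be an integer, to be chosen below. Take variables $x_1,\ldots,x_N$, $y_1,\ldots,y_N$, and $u_1,\ldots,u_e$. Take also one variable for each gate of a circuit of size $O(N)$ that tests whether $y$ has at most $e$ ones. The masks are:

- $O(N)$ terms saying that some gate variable disagrees with the inputs of its gate, or that the output is 0;
- $x_i\wedge\bar x_v\wedge\bar y_v$, for all $i\ne v$ with $\min(i,v)\le e+1$;
- $x_v\wedge\bar u_j$, for all $v$ and $j$.

They have three properties.

(a) *In a valid instance with $x\ne\mathbf0$, all the $u_j$ are 1 and $x$ has at most $e$ zeros.* The first assertion follows from the third group of masks. For the second, $y$ has at most $e$ ones, so $y_i=0$ for some $i\le e+1$. The second group forces $x_i=1$, and then forces $x_v=1$ whenever $y_v=0$.

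(b) *Every $x$ with at most $e$ zeros occurs in a valid instance.* Let $y$ be the complement of $x$, evaluate the circuit, and set all the $u_j$ to 1.

(c) *A valid instance stays valid when $x$ is replaced by $\mathbf0$.* Every mask that mentions $x$ contains an unnegated variable of $x$.

The numbers of masks and variables are $O(eN)$. Put $N=\lfloor m/(Ce)\rfloor$ for a large constant $C$, and put $c=1/(4C)$. We may assume $cm/e^2>1$, since otherwise there is nothing to prove. Then $N>e$, and there are at most $m-e$ masks. Repeat masks so that there are exactly $r=m-e$. The initial formula is
$$\varphi=G\vee(Z\wedge u_1)\vee\cdots\vee(Z\wedge u_e).$$
It has $m$ terms and at most $2m$ variables.

To form the target, choose a uniformly random set $I=\{v_1<\cdots<v_e\}\subseteq\{1,\ldots,N\}$, and add $x_{v_j}$ to the term $Z\wedge u_j$ for each $j$. By (a), the target differs from the function $f$ of (2) only at valid instances in which the zeros of $x$ are exactly $I$. So at each instance the probability of disagreement is at most $1/\binom Ne$.

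Suppose that $f$ has a DNF with at most $m$ terms. By Lemma 9, at most $e$ of its terms accept valid instances. By (c), each of these contains an unnegated variable $x_v$, because $f$ rejects valid instances with $x=\mathbf0$. Pick one such variable from each term. By (b), there is a valid instance in which exactly the picked variables of $x$ are 0 and all guards are 1. The function $f$ accepts this instance and the DNF rejects it, a contradiction.

Lemma 8 now gives the lower bound $\binom Ne\ge(N/e)^e\ge(cm/e^2)^e$. □

## 6. A DNF that stays hard with extra terms

The function $f$ used in Theorem 10 has a DNF with $m+1$ terms, so that argument fails if one extra term is allowed. In the next construction the valid instances are of two kinds, dense and sparse. A few random terms tell the kinds apart at any given instance with high probability, but no small DNF tells them apart everywhere.

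### 6.1. Description of the formula

The parameters are a power of two $q=2^b$, positive integers $k,s,d$, and a real number $\lambda$, subject to
$$kb\le q,\qquad s\le q,\qquad 1\le\lambda\le q/6 .$$

The vector $x$ has a *grid variable* $x_{(\alpha,\beta)}$ for each $(\alpha,\beta)\in\mathbb F_q^2$, and $s$ further variables $x_1,\ldots,x_s$. For a polynomial $g$ over $\mathbb F_q$ of degree less than $2k$, the *pattern* $p^g$ is the value of $x$ whose zeros are exactly the $q$ points $(\alpha,g(\alpha))$. A vector is *sparse* if it has at most $3\lambda q$ ones. No pattern is sparse.

Put $r=kb$. We build a circuit from the following parts.

- The *generator* has as inputs the $2kb$ bits of the coefficients of $g$, and computes $p^g$.
- For $i=0,\ldots,r$, *row* $i$ has as input a vector $y^i$ indexed like $x$. It tests whether $y^i$ is either sparse or all ones.
- For each coordinate $v$ of $x$, *column* $v$ computes $p^g_v\wedge y^0_v\wedge\cdots\wedge y^r_v$.

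Each value $g(\alpha)$ is an $\mathbb F_2$-linear function of the coefficient bits and takes $O(kb^2)$ gates. Comparing it with one $\beta$ takes $O(b)$ gates. A row computes a symmetric function and takes $O(q^2)$ gates, and a column takes $O(r)$ gates. So the circuit has size $O(kbq^2)$. By inserting copy gates, we keep this bound and make the fan-in and fan-out at most two.

A *wire* is an input or the output of a gate. Each wire belongs to exactly one part, and a copy belongs to the same part as its original. Represent each wire $\omega$ by two variables $\omega',\omega''$, and regard $\omega'\oplus\omega''$ as its value. An instance assigns values to these variables and to $x$. It is *valid* if

1. every gate is evaluated correctly,
2. every row passes its test, and
3. every $x_v$ equals the output of column $v$.

Each individual condition involves at most six variables. Let $M$ be the DNF with one term for each violating assignment to the variables of each condition. Then $M$ accepts exactly the invalid instances. The initial formula is
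$$\varphi=M\vee x_1\vee\cdots\vee x_s .$$
It is a 6-DNF in which each variable occurs a bounded number of times. It has at most $C_0kbq^2$ terms and at most that many variables, for an absolute constant $C_0$.

In a valid instance, $x$ is a pattern if all the $y^i$ are all ones, and is sparse otherwise. Let $f$ be the function that rejects exactly the valid instances in which $x$ is sparse.

### 6.2. Query complexity

**Lemma 11.** *Every DNF for $f$ has at least $(\lambda/k^2)^k$ terms.*

**Proof:** Generate a random positive instance as follows. Choose $g$ uniformly, let every $y^i$ be all ones, evaluate the circuit, and put $x=p^g$. Choose the variables $\omega'$ independently and uniformly, and let each $\omega''$ give its wire the correct value. It suffices to show that any implicant $\tau$ of $f$ accepts this instance with probability at most $(k^2/\lambda)^k$. Say that $\tau$ *touches* a wire if it mentions either of the wire's two variables.

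*Case I: $\tau$ touches more than $r$ wires.* Given $g$, each wire has two equally likely encodings, which differ in both variables. At most one of them is consistent with $\tau$ if the wire is touched. By independence, $\tau$ accepts with probability at most $2^{-r}=q^{-k}\le(k^2/\lambda)^k$.

*Case II: $\tau$ contains at least $\lambda q$ unnegated grid variables.* Let $Y_\alpha$ indicate that $x_{(\alpha,g(\alpha))}$ is one of them, and put $Y=\sum_\alpha Y_\alpha$. Acceptance requires $Y=0$. Any $2k$ of the indicators are independent, and $\mu=\mathbb EY\ge\lambda\ge1$.

Expand $\mathbb E(Y-\mu)^{2k}$ into products of $2k$ centered indicators. A product has expectation 0 unless every $\alpha$ that appears in it appears at least twice. Also, $|\mathbb E(Y_\alpha-\mathbb EY_\alpha)^i|\le\mathbb EY_\alpha$ for $i\ge2$. Group the remaining products by the partition of the $2k$ positions according to equal $\alpha$. Each such partition has at most $k$ blocks. So there are at most $k^{2k}$ partitions, and each contributes at most $\mu^k$. Hence
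$$\Pr[Y=0]\le\frac{\mathbb E(Y-\mu)^{2k}}{\mu^{2k}}\le\left(\frac{k^2}{\mu}\right)^k\le\left(\frac{k^2}\lambda\right)^k .$$

*Case III: neither of the above.* We show that $\tau$ accepts none of the generated instances. Suppose that it accepts one. Let $P$ be the set of coordinates $v$ such that $\tau$ contains $x_v$ unnegated or touches a wire of column $v$. Then $|P|\le\lambda q+s+r\le3\lambda q$. Since there are $r+1$ rows, some row $i$ has no touched wire.

Replace $y^i$ by the indicator vector of $P$, and recompute the circuit and $x$. Flip $\omega''$ for each wire whose value changes. The new instance is valid and its $x$ is sparse, so $f$ rejects it.

The wires that changed all lie in row $i$ or in columns outside $P$, and $\tau$ touches none of them. The variables $x_v$ with $v\in P$ are unchanged. The others are now 0, and do not occur unnegated in $\tau$. So $\tau$ accepts the new instance, which is impossible for an implicant. □

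**Lemma 12.** *Suppose that hypotheses are DNF formulas with fewer than $(\lambda/k^2)^k$ terms. Then revising $\varphi$ under at most $sd$ additions requires at least $1/\varepsilon$ queries, where*
$$\varepsilon=\max\{(d/q)^s,\ s(3\lambda/q)^d\}.$$
*If $q^{2k}(d/q)^s\le1/2$, the same holds with $\varepsilon=2s(3\lambda/q)^d$.*

**Proof:** Form the target by adding $d$ grid variables to each of the terms $x_1,\ldots,x_s$, all chosen independently and uniformly. The target agrees with $f$ on invalid instances. It accepts a given valid instance with sparse $x$ with probability at most $s(3\lambda/q)^d$. On a given pattern, the $s$ terms fail independently, each with probability at most $d/q$. The first assertion follows from Lemmas 8 and 11.

There are at most $q^{2k}$ patterns. Under the second hypothesis, the $s$ terms therefore cover all patterns with probability at least $1/2$. Condition on this event. The error on patterns becomes 0, and the error on sparse instances at most doubles. □

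If $C_0kbq^2\le m$, we can pad $\varphi$ to exactly $m$ terms with terms that are single new variables. The padded formula has at most $2m$ variables. Add the same terms to $f$ and to the targets. This does not increase the probability of disagreement. It does not decrease the DNF size of $f$ either, since the new variables can be fixed to 0. So Lemma 12 bounds $Q(m,n,e,K)$ whenever $n\ge2m$, $e\ge sd$, and $K<(\lambda/k^2)^k$.

**Theorem 13.** *There are constants $c,C>0$ such that, for all sufficiently large $m$, all $n\ge2m$, all integers $1\le e\le m^{1/30}$, and all real $1\le a\le m^{1/30}$,*
$$m^{c(e/a+\sqrt e)}\le Q(m,n,e,m^a)\le m^{C(e/a+\sqrt e)}\log n .$$
*The lower bound holds even for additions to a 6-DNF in which the number of occurrences of each variable is bounded by an absolute constant.*

**Proof:** For the upper bound, use Theorem 4 if $a<10$. Otherwise use Theorem 7 with $s=\min(\lfloor a/10\rfloor,\lceil\sqrt e\rceil)$. Then $10s\le a$, $s\le2\sqrt e$, and $e/s\le\max(20e/a,\sqrt e)$.

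For the lower bound, let $q$ be the largest power of two with $q^3\le m$. Put $k=\lceil16a\rceil$ and $\lambda=\sqrt q$. For large $m$ we have $q>m^{1/4}$, $k\le q^{1/8}$, $e\le q^{1/8}$, and $C_0kbq^2\le m$. Moreover,
$$(\lambda/k^2)^k\ge q^{k/4}>m^a .$$
For any positive integers $s,d$ with $sd\le e$, the conditions of Section 6.1 hold, and
$$(d/q)^s\le q^{-7s/8},\qquad 2s(3\lambda/q)^d\le(6q^{-3/8})^d\le q^{-d/4}.$$

First take $s=d=\lfloor\sqrt e\rfloor$. The first part of Lemma 12 gives the lower bound $q^{d/4}\ge m^{d/16}$.

If $e\ge3k$, we may instead take $s=3k$ and $d=\lfloor e/(3k)\rfloor$. Then $q^{2k}(d/q)^s\le q^{-5k/8}\le1/2$, and the second part of Lemma 12 gives $m^{d/16}$ for this value of $d$.

Since $3k\le51a$, we conclude that
$$\log_m Q(m,n,e,m^a)\ge\frac1{16}\max\left\{\lfloor\sqrt e\rfloor,\ \left\lfloor\frac e{51a}\right\rfloor\right\}.$$
The right side is $\Omega(e/a+\sqrt e)$. □

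For fixed $e$, other parameters give a better constant. In particular, a single missing literal can cost almost $\sqrt m$ queries.

**Corollary 14.** *Fix an integer $e\ge1$ and $0<\delta<1/2$. For all sufficiently large $m$ and all $n\ge2m$,*
$$Q\big(m,n,e,2^{m^{\delta/3}}\big)\ge m^{(1/2-\delta)\lfloor\sqrt e\rfloor}.$$

**Proof:** Put $k=\lfloor m^{\delta/3}\rfloor+1$, $\lambda=2k^2$, and $s=d=\lfloor\sqrt e\rfloor$. Let $q=2^b$ be the largest power of two with $C_0kbq^2\le m$. Then $(\lambda/k^2)^k=2^k$ and $q/\lambda=m^{1/2-5\delta/6-o(1)}$. The conditions of Section 6.1 hold for large $m$, and the first part of Lemma 12 applies. □

## 7. Deletions-only revisions

In this section the targets, the candidates, and the hypotheses must all arise from $\varphi$ by deletions. Lemmas 1 and 8 hold in this model with the same proofs.

**Theorem 15.** *In the deletions-only model, every $m$-term DNF can be revised at distance $e$ with*
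$$O\big((3e+3)^e\,e\,(m+e)\log(2mn)\big)$$
*queries. For every $e\ge2$, some DNF with $4e$ terms requires at least $2^e$ queries.*

**Proof:** We first describe a randomized procedure that succeeds with small probability. It keeps terms $h_j\subseteq t_j$, initially equal to $t_j$ and marked *active*. It repeatedly asks an equivalence query with the disjunction of the terms that it has not removed.

- On a negative counterexample $x$, every $h_j$ that accepts $x$ is marked inactive. It is removed if $t_j(x)=1$, and is reset to $t_j$ otherwise.
- On a positive counterexample $x$, every active term is selected independently with probability $1/(e+1)$. The selected terms lose their literals that are false at $x$.

Each term is reset at most once and removed at most once. So there are at most $2m$ negative counterexamples.

Call $j$ *shortened* if the target retains term $j$ with at least one literal deleted. Consider the invariant that $h_j$ is active and contains $T_j$ for every shortened $j$. Negative counterexamples preserve it. Terms that the target leaves unchanged are never removed, so a positive counterexample satisfies $T_j$ for some shortened $j$. With probability at least
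$$\frac1{e+1}\left(\frac e{e+1}\right)^{e-1}\ge\frac1{3e+3},$$
this $j$ is the only shortened index selected. The invariant is then preserved, and $h_j$ loses a literal of $t_j\setminus T_j$. This can happen at most $e$ times. Hence, for every target and teacher, the procedure receives "Yes" within $w=2m+e+1$ queries with probability at least $p=(3e+3)^{-e}$.

Put $\varepsilon=p/(2w)$, and suppose that $V$ $\varepsilon$-supports $f$. Then an allowed hypothesis computes $f$. Otherwise Lemma 8, applied to a uniform member of $V$, would bound the success probability of the procedure by $p/2$. Lemma 1 now gives the upper bound.

For the lower bound, let $x$ consist of pairs $x_j,x'_j$, with $j$ taken modulo $e$. Use the $3e$ masks
$$x_j\wedge x'_j,\qquad x_j\wedge\bar x_{j+1}\wedge\bar x'_{j+1},\qquad x'_j\wedge\bar x_{j+1}\wedge\bar x'_{j+1}.$$
An instance is valid exactly when $x=\mathbf0$ or every pair contains exactly one 1. Define $G$, $Z$, and $f$ by (2), and let
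$$\varphi=G\vee\bigvee_j(Z\wedge x_j\wedge x'_j).$$
Form the target by deleting one of $x_j,x'_j$, independently and uniformly, from each of the last $e$ terms. At any instance it disagrees with $f$ with probability at most $2^{-e}$.

Suppose that an allowed hypothesis computes $f$. By Lemma 9, its terms derived from $G$ accept no valid instance. Each of the last $e$ terms, if present, retains $x_j$ or $x'_j$, since $f$ rejects $x=\mathbf0$. In each pair, set a retained variable to 0 and its partner to 1, choosing arbitrarily if the term is absent. With all guards equal to 1, this is a valid positive instance that the hypothesis rejects, a contradiction. Lemma 8 completes the proof. □

The factor $m$ in the upper bound is necessary already for $e=1$, by Theorem 25 of Goldsmith, Sloan, and Turán (2002).

## 8. Open problems

Theorem 13 determines the exponent only up to a constant factor. For fixed $e$ and large hypotheses, it would be interesting to know whether the exponent of about $\sqrt e/2$ in Corollary 14 is the correct one. In the deletions-only model, we do not know whether the factor $(3e+3)^e$ can be reduced to $2^{O(e)}$ while the dependence on $m$ stays polynomial.

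Algorithm 1 searches through all candidates and all instances. We leave open whether the query bound of Theorem 13 can be attained in time $m^{O(e/a+\sqrt e)}n^{O(1)}$.

Finally, our lower bounds rely on the requirement that hypotheses be in DNF. With unrestricted hypotheses, repeatedly proposing the majority vote of the remaining candidates takes only $O(e\log(2mn))$ queries. It would be useful to find a form of hypothesis that avoids the lower bounds and is still as easy for an expert to read as a list of rules.

## References

Alweiss, R., Lovett, S., Wu, K., & Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics, 194*, 795–815.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *J. Comput. Syst. Sci., 50*, 336–355.

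Goldsmith, J., & Sloan, R. H. (2005). New Horn revision algorithms. *Journal of Machine Learning Research, 6*, 1919–1938.

Goldsmith, J., Sloan, R. H., Szörényi, B., & Turán, G. (2004). Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence, 156*, 139–176.

Goldsmith, J., Sloan, R. H., & Turán, G. (2002). Theory revision with queries: DNF formulas. *Machine Learning, 47*, 257–295.

Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th Annu. Conf. on Comput. Learning Theory* (pp. 108–117).

Hellerstein, L., Kletenik, D., Sellie, L., & Servedio, R. (2012). Tight bounds on proper equivalence query learning of DNF. In *Proc. 25th Annu. Conf. on Learning Theory* (pp. 31.1–31.18).

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *J. ACM, 43*, 840–862.

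Hellerstein, L., & Raghavan, V. (2005). Exact learning of DNF formulas using DNF hypotheses. *J. Comput. Syst. Sci., 70*, 435–470.

Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. In *Advances in Cryptology: CRYPTO 2003* (pp. 463–481).

Mooney, R. J. (1995). A preliminary PAC analysis of theory revision. In *Computational learning theory and natural learning systems, Vol. III* (pp. 43–53). MIT Press.

Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *J. Comput. Syst. Sci., 49*, 149–167.

Sloan, R. H., Szörényi, B., & Turán, G. (2007). Revising threshold functions. *Theoretical Computer Science, 382*, 198–208.

Wegener, I. (1987). *The complexity of Boolean functions*. Wiley–Teubner.
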